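# Optimal tuning of noise robust decentralized SGD under gain error, noise and outages

Claude

*Autonomous unpublished manuscript*

**Keywords:** Decentralized learning; Stochastic gradient descent; Unstable networks; Lower bounds

## Abstract

In the NRDSGD algorithm of Zheng et al., each worker takes a gradient step and then averages with the last, perturbed, models received from its neighbors. We determine how accurate this algorithm can be made on smooth, Lipschitz, non-convex problems with non-identical data. Its learning rates (at most $1/L$) and doubly stochastic mixing matrices may vary arbitrarily over the $K$ iterations, provided they are chosen in advance. Suppose that outages last at most $\tau$ iterations, and that messages have relative bias at most $\kappa$ and variance at most $s^2>0$. These three defects act through one number,

$$\nu=\kappa+s\sqrt{\frac{(\tau+1)L}{n\Delta K}},$$

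where $n$ is the number of workers, $L$ the smoothness constant and $\Delta$ the initial suboptimality. For every fixed connected network and all sufficiently small $\nu$, the best worst-case average squared gradient norm is $\Theta(\nu^{2/3})$ with stochastic gradients and $\Theta(\nu\ln(1/\nu))$ with exact gradients. Hence no such tuning attains the rate $O(1/\sqrt{nK})$, and a gain error leaves an error floor of known order. With stochastic gradients, the bounds match up to universal constants on complete graphs and rings.

## 1. Introduction

Decentralized learning trains a model without a parameter server. Each of $n$ workers alternates local gradient steps with averaging over its neighbors, in order to solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi).\tag{1}$$

On a reliable network, the average squared gradient norm over $K$ iterations is $O(1/\sqrt{nK})$ [4].

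Real networks lose and distort messages. Zheng et al. [1] address both faults with one algorithm, NRDSGD, in which a worker stores the last perturbed model $Q(x)$ of each neighbor and reuses it during outages. Their noise assumption, $\mathbb EQ(x)\le cx$, admits additive noise as well as a gain $c\ne1$. They state that the rate $O(1/\sqrt{nK})$ survives. In their analysis, however, perturbed models appear only as the points where gradients are evaluated. The algorithm also averages them into its iterates, where the perturbations accumulate.

The known remedy for unbiased noise is to give the neighbors small weights. For closely related methods, constant or polynomially decaying parameters give rates of about $K^{-1/3}$ [2,3]. Many other schedules are possible: one can communicate in bursts, pause the gradient steps, or change the mixing matrix at every iteration. We find the best order of error that any such schedule can achieve, including the effects of outages and gain.

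**Main Contributions:** All results concern non-identical data, a variance bound $s^2>0$, schedules chosen in advance, and sufficiently small $\nu$.

- With stochastic gradients, every schedule has worst-case error $\Omega(\nu^{2/3})$, already in dimension one. Constant parameters attain this order under every outage pattern allowed by $\tau$.
- In that case we also determine the dependence on $n$ for complete graphs and rings. On a ring, sending weight in one direction beats every symmetric schedule by a factor of order $n^{2/3}$.
- With exact gradients, the optimal error is $\Theta(\nu\ln(1/\nu))$. For unbiased noise this is $\ln K/\sqrt K$. On a fixed graph with known horizon, this improves the exponent in [3] without extra variables or messages, and the logarithm cannot be removed.

**Table 1.** Related results for averaging noisy models.

| Result | Gradients | Outage buffers | Gain error | Error | Lower bound for all schedules |
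|---|---|---|---|---|---|
| QuanTimed-DSGD [2] | stochastic | ✗ | ✗ | $O(K^{-1/3})$ | ✗ |
| DIMIX [3] | exact | ✗ | ✗ | $O(K^{-1/3+\delta})$, any $\delta>0$ | ✗ |
| **Theorems 1 and 2** | stochastic | ✓ | ✓ | $\Theta(\nu^{2/3})$ | ✓ |
| **Theorem 3** | exact | ✓ | ✓ | $\Theta(\nu\ln(1/\nu))$ | ✓ |

**Road Map:** Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 treat stochastic and exact gradients, respectively. Section 6 concludes.

## 2. Related work

**Decentralized training.** Koloskova et al. [5] analyze decentralized SGD with changing topology and local steps. Their bounds contain a heterogeneity term that decays as the $2/3$ power of the number of communication rounds. In our results, $1/\nu$ plays the role of that number. Minimax rates over noiseless networks appear in [6,7]. Running many consensus steps per gradient step is studied in [8], and with inexact communication in [9]. Section 5 uses this idea.

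**Training over faulty links.** Damping the consensus weights to suppress channel noise is classical [10,11], and [2,3] are the closest non-convex results. For strongly convex objectives, Michelusi [12] poses the joint choice of learning and consensus stepsizes as an optimization problem. That work optimizes an upper bound and leaves consensus-only rounds open. Stored neighbor models without channel noise are analyzed in [13,14]. Methods that transmit differences or keep dual variables, such as [15,16], lie outside the family to which our lower bounds apply.

**Borrowed techniques.** Building a hard function along a prescribed trajectory follows [17,18]. Turning disagreement into bias with an asymmetric quadratic follows lower bounds for local SGD [19,20]. We also use the Gaussian variance inequality of [21] and virtual iterates as in [22].

## 3. Preliminaries

The $n\ge2$ workers form a connected undirected graph $\mathcal G$. In each iteration a worker is either online, in which case its broadcast reaches its neighbors, or offline.

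**Assumption 1 (Bounded instability).** The outage pattern is fixed in advance, and no worker is offline for more than $\tau$ consecutive iterations.

**Assumption 2 (Objectives).** Each $\nabla f_i$ is $L$-Lipschitz and has norm at most $G$. Moreover, $f(0)-\inf f\le\Delta$, and $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\varsigma^2$ for all $x$. Stochastic gradients use fresh independent samples, are unbiased, and have variance at most $\sigma^2$.

In [1], $G=L$. We take $\varsigma\le G$, since a larger value imposes no further restriction.

**Assumption 3 (Bounded gain error and noise).** The channel $Q$ uses fresh independent randomness for each broadcast, and for all $x$,

$$\|\mathbb EQ(x)-x\|\le\kappa\|x\|,\qquad \mathbb E\|Q(x)-\mathbb EQ(x)\|^2\le s^2 .$$

Our lower bounds use only the *basic channels* $x$, $(1-\kappa)x$ and $x+\mathcal N(0,s^2)$. All three satisfy the noise assumption of [1].

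An *instance* consists of a dimension, objectives, sampling distributions, a channel and an outage pattern satisfying Assumptions 1–3.

The *fixed parameters* are $\mathcal G$, the numbers $L,G,\Delta,\varsigma,s>0$ and $\sigma,\tau\ge0$, and the matrix $A$ below. The symbols $O(\cdot)$ and $o(\cdot)$ and the word "small" may depend on these. They never depend on $\kappa$, $K$, the schedule or the instance. The constants $c_0,C_0>0$ are universal.

For $v\in\mathbb R^n$, let $|v|_1=\frac1n\sum_i|v_i|$. The *spread* $\ell$ of $\mathcal G$ is the largest number for which some $a\in[-1,1]^n$ satisfies

$$\sum_i a_i=0,\qquad |a|_1\ge\tfrac12,\qquad |a_i-a_j|\le1/\ell\ \text{ on every edge}.\tag{2}$$

Taking entries $\pm1$, with one zero if $n$ is odd, shows that $\ell\ge1/2$.

**Table 2.** Further notation.

| Notation | Description |
|---|---|
| $\nu$ | $\kappa+s\sqrt{(\tau+1)L/(n\Delta K)}$ |
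| $A$ | An irreducible doubly stochastic matrix supported on $\mathcal G$ (diagonal allowed) |
| $\chi$ | The spectral norm of $(I-A)^{-1}$ on $\mathbf 1^\perp$ |
| $\mu$ | The smallest eigenvalue of $I-(A+A^\top)/2$ on $\mathbf 1^\perp$, which is positive |
| $\bar x^k$ | The average of the workers' models |
| $\mathrm{clip}_r$ | Truncation to $[-r,r]$ |

## 4. Optimal tuning with stochastic gradients

### 4.1. Algorithm

NRDSGD starts from $x_i^0=\hat x_i^0=0$. In iteration $k$ it performs three steps:

- **Model update:** $y_i^k=x_i^k-\gamma_k\nabla F_i(x_i^k;\xi_i^k)$.
- **Buffer update:** $\hat x_j^{k+1}=Q(y_j^k)$ if $j$ is online, and $\hat x_j^{k+1}=\hat x_j^k$ otherwise.
- **Aggregation:** $x_i^{k+1}=W_k^{[ii]}y_i^k+\sum_{j\ne i}W_k^{[ij]}\hat x_j^{k+1}$.

Here a worker uses its own model unperturbed, which is the favorable reading of [1, Algorithm 2]. Otherwise, even on a stable network, Gaussian noise would add variance $s^2/n$ to the average in every iteration, whatever the weights.

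A *tuning* consists of deterministic learning rates $\gamma_k\in[0,1/L]$ and nonnegative doubly stochastic matrices $W_k$ supported on $\mathcal G$. The matrices may be random, independently of the samples and the channel. A tuning may depend on $K$, $\kappa$ and the fixed parameters, but not on the instance. With the error criterion of [1], define

$$\mathrm{Err}=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\bar x^k)\|^2,\qquad \mathcal E=\inf_{\text{tunings}}\ \sup_{\text{instances}}\mathrm{Err}.$$

Both of our optimal tunings use the constant matrix

$$W=(1-\beta)I+\beta A,\qquad \beta=\frac1{40\nu K}.\tag{3}$$

**Tuning I.** Use (3) and $\gamma_k=\Delta/(K\epsilon^2)$, where $\epsilon^3=40\chi\varsigma L\Delta\nu$.

### 4.2. Theoretical results

**Theorem 1.** *Let $\sigma>0$ and let $\nu$ be small. For every tuning there is a one-dimensional instance with a basic channel such that*

$$\mathrm{Err}\ge c_0(\ell\,\varsigma L\Delta\,\nu)^{2/3}.$$

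*If all $W_k$ are symmetric, $\ell$ can be replaced by $\ell^2$.*

**Theorem 2.** *For small $\nu$, Tuning I satisfies $\mathrm{Err}\le C_0(\chi\,\varsigma L\Delta\,\nu)^{2/3}$ on every instance.*

**Corollary 1.** *Let $\sigma>0$ and let $\nu$ be small. Up to universal constants, $\mathcal E$ equals $(\varsigma L\Delta\nu)^{2/3}$ on the complete graph and $(n\varsigma L\Delta\nu)^{2/3}$ on the ring. If only symmetric matrices are allowed on the ring, the optimal error is of order $(n^2\varsigma L\Delta\nu)^{2/3}$.*

These bounds have the following consequences.

- **Comparison with [1].** The worst-case error is $\Omega(K^{-1/3})$ even when $\kappa=0$. Thus [1, Corollary 2] does not hold for the iteration in Section 4.1, and no tuning restores it.
- **Gain error.** For small fixed $\kappa>0$, the optimal error stays of order $\kappa^{2/3}$ as $K\to\infty$.
- **Speedup.** For $\kappa=0$, the error scales as $((\tau+1)/(nK))^{1/3}$ on the complete graph and as $(n(\tau+1)/K)^{1/3}$ on the ring. Outages enter the leading term, and a larger ring is asymptotically worse.

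### 4.3. Analysis of the lower bound

We find a stretch of iterations in which noise and gain error force the workers to communicate little. We then show that non-identical data force them to communicate a lot in the same stretch.

Fix a tuning. Define $\epsilon>0$ so that $\epsilon^2/10$ is the supremum of $\mathrm{Err}$ over one-dimensional instances with basic channels. If $\epsilon$ exceeds a threshold determined by the fixed parameters, Theorem 1 is immediate for small $\nu$. We therefore assume that $\epsilon$ is small.

Put $\alpha_t=L\gamma_t\le1$ and $T_k=\sum_{t<k}\alpha_t$. The *mass* of a set of iterations is the sum of its $\alpha_t$. If $T_k\ge2$, the *window* of $k$ is the shortest interval of iterations ending at $k-1$ with mass at least $2$. Its mass is less than $3$.

We use the following test instances. Unless stated otherwise, they have exact gradients, the identity channel and no outages.

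- $\mathsf P_1$: $f_i'(x)=G\tanh(Lx/(8G))$, with gradient noise $\mathcal N(0,\sigma^2)$ and the Gaussian channel.
- $\mathsf P_2$: as $\mathsf P_1$, but all workers are online exactly at the multiples of $\tau+1$.
- $\mathsf P_3$: $f_i'(x)=\mathrm{clip}_{2\epsilon}(L(x-x^\star))$ with $x^\star=\Delta/(2\epsilon)$, and the channel $(1-\kappa)x$.
- $\mathsf P_a$, for $a\in[-1,1]^n$ with zero sum: $f_i'(x)=\phi(x)-\varsigma a_i/2$, where $\phi(x)=\mathrm{clip}_{\varsigma/2}(Lx/8+L|x|/16)$.

All satisfy Assumptions 1–3. Let $a^{(0)}$ attain (2), and let $a^{(j)}=e_j-\mathbf 1/n$ for $1\le j\le n$. Write $\psi(k)=\mathbb Ef'(\bar x^k)^2$, with a subscript naming the instance. Call $k<K$ *good* if

$$\psi_1(k)+\psi_2(k)+\psi_3(k)+\psi_{a^{(0)}}(k)+\frac1n\sum_{j=1}^n\psi_{a^{(j)}}(k)\le\epsilon^2.\tag{4}$$

The left side has average at most $\epsilon^2/2$, so at least $K/2$ indices are good.

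**Lemma 1.** *Some good $k$ with $T_k\ge2$ has a window of at most $108K\epsilon^2/(L\Delta)$ iterations.*

**Proof.** Among the good indices with $T_k\ge2$, choose a maximal family whose values $T_k$ are pairwise at least $3$ apart. Let $M$ be its size. The corresponding windows are disjoint. Let $\mathcal S$ consist of these $M$ values and $0$. For every good $k$, the value $T_k$ lies within distance $3$ of $\mathcal S$. Define

$$v(T)=3\epsilon\,e^{-\mathrm{dist}(T,\mathcal S)/2},\qquad v_k=v(T_k),\qquad z_0=0,\quad z_{k+1}=z_k+\gamma_kv_k.$$

Let $f'$ interpolate the points $(z_k,-v_k)$ linearly. Extend it as a constant to the left of $0$. To the right of $z_K$, let it rise with slope $L$ to $0$ and stay there. It is $L$-Lipschitz because

$$|v_{k+1}-v_k|\le(e^{\alpha_k/2}-1)v_k\le\alpha_kv_k=L(z_{k+1}-z_k).$$

For $T\in[T_k,T_{k+1}]$, both $v_k$ and $v_{k+1}$ are at most $e^{1/2}v(T)$. Hence

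$$f(0)-\inf f=\sum_k\gamma_kv_k\frac{v_k+v_{k+1}}2+\frac{v_K^2}{2L}\le\frac eL\int_{\mathbb R}v^2+\frac{9\epsilon^2}{2L}\le\frac{54(M+1)\epsilon^2}L.$$

Give this $f$ to every worker, with exact gradients and a perfect network. Then $\bar x^k=z_k$, so $\mathrm{Err}\ge\frac12\cdot9e^{-3}\epsilon^2>\epsilon^2/10$. By the definition of $\epsilon$, this example must violate an assumption. Since $3\epsilon\le G$, the only possibility is $f(0)-\inf f>\Delta$. For small $\epsilon$ this gives $M\ge L\Delta/(108\epsilon^2)$. Take the shortest of the $M$ windows. □

Fix this $k$ and call its window $\mathcal I$. If the matrices are random, fix a realization for which (4) holds conditionally. Define the communication weights

$$\beta_j^t=1-W_t^{[jj]},\qquad \bar\beta^t=\frac1n\sum_j\beta_j^t,\qquad B=\sum_{t\in\mathcal I}\bar\beta^t.$$

Note that $\beta_j^t$ is the off-diagonal sum of both row $j$ and column $j$.

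**Lemma 2.** *We have*

$$\frac{\sigma^2}n\sum_{t\in\mathcal I}\alpha_t^2+\frac{L^2s^2}{n^2}\sum_{t\in\mathcal I}\sum_j(\beta_j^t)^2\le1024\epsilon^2,\tag{5}$$

$$\frac{L^2s^2B^2}{4096\,n\epsilon^2}\le\frac{|\mathcal I|}{\tau+1}+2.\tag{6}$$

**Proof.** In $\mathsf P_1$ and $\mathsf P_2$, the variable $Z=f'(\bar x^k)$ is a smooth function, with bounded derivatives, of independent Gaussian variables $\zeta$. Bessel's inequality and Gaussian integration by parts give

$$\mathbb EZ^2\ge\sum_\zeta\mathrm{Var}(\zeta)\,(\mathbb E\,\partial_\zeta Z)^2.$$

Also $f''=\frac L8(1-f'^2/G^2)\in[0,L/8]$, so (4) yields $\mathbb Ef''(\bar x^k)\ge L/16$. Therefore, whenever $\partial_\zeta\bar x^k\ge m_\zeta\ge0$ with $m_\zeta$ deterministic,

$$\epsilon^2\ge\frac{L^2}{256}\sum_\zeta\mathrm{Var}(\zeta)\,m_\zeta^2.\tag{7}$$

We write a stochastic gradient as $f'(x)-\zeta$, so that all these derivatives are nonnegative.

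By the chain rule, $\partial\bar x^k/\partial x_i^t$ is a sum over paths. Each path contributes a product of mixing weights and at most one factor $1-\gamma_qf''\in[1-\alpha_q/8,1]$ for each iteration $q$. Within $\mathcal I$, these factors multiply to at least $1/2$. There the derivative is thus at least $\pi_i^t/2$, where $\pi_i^t$ is its value when gradient steps are omitted.

In $\mathsf P_1$, double stochasticity gives $\pi_i^t=1/n$. For worker $j$ and $t\in\mathcal I$, we can take $m_\zeta=\gamma_t/(2n)$ for the gradient noise and $m_\zeta=\beta_j^t/(2n)$ for the channel noise. This proves (5).

In $\mathsf P_2$, cut $\mathcal I$ at the broadcast times into $M'\le|\mathcal I|/(\tau+1)+2$ pieces. For a piece $J=\{t_0,\dots,t_1-1\}$, let $b_j(J)=\sum_{t\in J}\beta_j^t$ and $b(J)=\max_jb_j(J)$. By (5), for small $\epsilon$,

$$\sum_Jb(J)^2\le(\tau+1)\sum_{t\in\mathcal I}\sum_j(\beta_j^t)^2\le\frac1{16}.\tag{8}$$

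Let $\theta=\min_i\pi_i^{t_1}$. Following self-weights alone gives $\pi_i^t\ge\theta(1-b(J))$ for $t_0<t\le t_1$. Every piece except possibly the earliest starts with a broadcast, and that broadcast is used throughout the piece. For such a piece,

$$\pi_j^{t_0}\ge\theta(1-b_j(J))+\theta(1-b(J))\,b_j(J)\ge\theta(1-b(J)^2).$$

Backward induction from $\pi_i^k=1/n$, together with (8), gives $\pi_i^{t+1}\ge\frac1n\cdot\frac{15}{16}\cdot\frac34\ge\frac1{2n}$ for all $t\in\mathcal I$.

For the noise in the message of $j$ used during $J$, we can consequently take $m_\zeta=b_j(J)/(4n)$. The $nM'$ numbers $b_j(J)$ sum to $nB$. Now (7) and the Cauchy–Schwarz inequality give (6). □

**Lemma 3.** *We have $\kappa B\le28\epsilon^2/(L\Delta)$.*

**Proof.** In $\mathsf P_3$, all models stay in $[0,x^\star]$, and

$$\bar x^{t+1}=\bar y^t-\frac\kappa n\sum_j\beta_j^ty_j^t.$$

By (4), $\bar x^k\ge x^\star-\epsilon/L$. The gradient steps in $\mathcal I$ raise the average by at most $6\epsilon/L$ in total. It follows that

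$$\frac\kappa n\sum_{t\in\mathcal I}\sum_j\beta_j^ty_j^t\le\frac{7\epsilon}L,\qquad \bar y^t\ge x^\star-\frac{7\epsilon}L\quad(t\in\mathcal I).$$

The second inequality gives $y_j^t\ge x^\star-7n\epsilon/L\ge x^\star/2$. Substitute this into the first. □

If $B\ge1$, the left side of (6) is at least $4$ for small $\epsilon$. Lemma 1 then gives

$$\frac{(\tau+1)L^2s^2B^2}{8192\,n\epsilon^2}\le|\mathcal I|\le\frac{108K\epsilon^2}{L\Delta},$$

so $(\nu-\kappa)B\le941\epsilon^2/(L\Delta)$. Adding Lemma 3, we obtain

$$\nu B\le\frac{10^3\epsilon^2}{L\Delta}\qquad\text{whenever }B\ge1.\tag{9}$$

It remains to bound $B$ from below. For $q<t'$, write $\Phi(t',q)=W_{t'-1}\cdots W_q$.

**Lemma 4.** *In $\mathsf P_a$, let $u^t=(2L/\varsigma)(x_i^t)_{i\le n}$ and $\delta_a=1024\sqrt{\psi_a(k)}/\varsigma$. Then $\sum_{t\in\mathcal I}\alpha_t|u^t|_1\le\delta_a$, and for $t<t'$ in $\mathcal I$,*

$$\Big|\sum_{q=t}^{t'-1}\alpha_q\Phi(t',q)a\Big|_1\le|u^t|_1+|u^{t'}|_1+\delta_a.\tag{10}$$

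**Proof.** Consider the closed interval on which $\phi$ is not clipped. Each gradient map is nondecreasing and sends both endpoints into this interval. Hence all models stay in it. Since $a$ has zero sum,

$$\bar x^{t+1}=\Big(1-\frac{\alpha_t}8\Big)\bar x^t-\frac{\alpha_t}{16}\cdot\frac{\varsigma}{2L}|u^t|_1.$$

All forcing terms have the same sign, so $-\bar x^k\ge\frac{\varsigma}{64L}\sum_{t\in\mathcal I}\alpha_t|u^t|_1$. As $f'(\bar x^k)=L\bar x^k/16$, the first claim follows.

Next, $u^{q+1}=W_q(u^q+\alpha_qa-\alpha_qw^q)$, where $w_i^q=2\phi(x_i^q)/\varsigma$ and $|w^q|_1\le|u^q|_1$. Unroll this recursion from $t$ to $t'$. Doubly stochastic matrices do not increase $|\cdot|_1$, which gives (10). □

**Lemma 5.** *Let $\delta=1024\epsilon/\varsigma$. Let $\Lambda=\ell$, or $\Lambda=\ell^2$ if all $W_t$ are symmetric. If the iterations in $\mathcal I$ with $\alpha_t\le\omega$ have mass at least $1$, then*

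$$(1+8B/\Lambda)(40\delta+\omega)\ge1/2.$$

**Proof.** Take $a=a^{(0)}$, so that $\delta_a\le\delta$. Group the indices $t\in\mathcal I$ by the integer part of $(8/\Lambda)\sum_{q\in\mathcal I,\,q<t}\bar\beta^q$. This gives at most $1+8B/\Lambda$ segments. For $t<t'$ in one segment, we claim that the left side of (10) is at least $(T_{t'}-T_t)/8$.

For $\Lambda=\ell$, (2) gives $|W_pa-a|_1\le\bar\beta^p/\ell$. Telescoping yields $|\Phi(t',q)a-a|_1\le1/8$, and the claim follows from $|a|_1\ge1/2$.

In the symmetric case, use the inner product $\langle v,w\rangle=\frac1n\sum_iv_iw_i$ and its norm. By (8), each $W_p$ is diagonally dominant, so $0\preceq W_p^2\preceq W_p\preceq I$. Put $v_q=a$ and $v_{p+1}=W_pv_p$. Then

$$\langle a,(I-W_p)a\rangle\le\frac{\bar\beta^p}{2\ell^2},\qquad \langle v_p,(I-W_p)v_p\rangle\le\|v_p\|^2-\|v_{p+1}\|^2.$$

By Cauchy–Schwarz, $\langle a,a-v_{t'}\rangle=\sum_p\langle a,(I-W_p)v_p\rangle\le\|a\|/4$. Since $\|a\|\ge1/2$, we get $\langle a,\Phi(t',q)a\rangle\ge1/8$. The claim follows because $|v|_1\ge\langle a,v\rangle$ for every $v$.

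Call $t\in\mathcal I$ *calm* if $\alpha_t\le\omega$ and $|u^t|_1\le2\delta$. By Lemma 4, the iterations with $|u^t|_1>2\delta$ have mass at most $1/2$. The calm iterations therefore have mass at least $1/2$. If $t\le t'$ are the first and last calm indices of a segment, the claim and (10) give $T_{t'}-T_t\le40\delta$. So each segment contains calm mass at most $40\delta+\omega$. □

**Proof of Theorem 1.** By (5), the iterations in $\mathcal I$ with $\alpha_t>\delta$ have mass at most

$$\frac1\delta\sum_{t\in\mathcal I}\alpha_t^2\le\frac{n\varsigma\epsilon}{\sigma^2}\le1.$$

Lemma 5 thus applies with $\omega=\delta$. For small $\epsilon$ it gives $B\ge\Lambda/(1312\delta)\ge1$. By (9), $\epsilon^3$ is at least a universal multiple of $\Lambda\varsigma L\Delta\nu$. Finally, some instance has $\mathrm{Err}\ge\epsilon^2/20$. □

### 4.4. Analysis of Tuning I

We analyze a slightly more general tuning, so that Section 5 can reuse the proof. Take the matrix (3). Let $\gamma_k=\gamma\le1/(4L)$ when $m$ divides $k$, and $\gamma_k=0$ otherwise. In this subsection, put

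$$N=\lceil K/m\rceil,\qquad \Gamma=\gamma N,\qquad \epsilon^2=\Delta/\Gamma,\qquad \varrho=e^{-\beta\mu/2}.$$

Assume that, as $\nu\to0$,

$$m\le K,\quad \epsilon=o(1),\quad \nu=o(\epsilon^2),\quad \gamma^2N\sigma^2=o(1),\quad \frac\gamma{1-\varrho^m}=O(1).\tag{11}$$

Continue the run, without further outages, to $K'=Nm\le2K$ iterations. The definitions of $\nu$ and $\beta$ give

$$\beta=O(\nu),\qquad \beta K'\kappa\le\frac1{20},\qquad \frac{\beta^2K'(\tau+1)s^2}n\le\frac\Delta{800L}.\tag{12}$$

In particular, $\sqrt\beta=o(\epsilon)$ and $\kappa=o(1/\Gamma)$. For $v\perp\mathbf 1$ and $\beta\le1/2$, expanding the square gives

$$\|Wv\|^2\le(1-2\beta(1-\beta)\mu)\|v\|^2\le\varrho^2\|v\|^2.$$

Stack the models and stochastic gradients as the rows of $X^k$, $Y^k$ and $\partial F^k$. The superscript $\perp$ subtracts the row average. For random vectors and matrices, write $|v|_2^2=\mathbb E\|v\|^2$ and $|X|_2^2=\frac1n\sum_i|x_i|_2^2$.

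Write a broadcast as $y_j^t+b_j^t+\eta_j^t$, where $b_j^t$ is its conditional bias. Let $r_j(k)\in[k-\tau,k]$ be the time of the last broadcast of $j$. The initial buffer counts as an exact broadcast of $y_j^{-1}=0$. With $A^\circ$ the off-diagonal part of $A$, which has norm at most $1$,

$$X^{k+1}=W(X^k-\gamma_k\partial F^k)+\beta A^\circ(E^k+H^k).\tag{13}$$

Row $j$ of $E^k$ is $y_j^{r_j(k)}-y_j^k+b_j^{r_j(k)}$, and row $j$ of $H^k$ is $\eta_j^{r_j(k)}$. The matrices $H^t$ and $H^{t'}$ are uncorrelated when $|t-t'|>\tau$. Hence, for deterministic matrices $M_t$,

$$\Big|\sum_tM_tH^t\Big|_2^2\le(2\tau+1)s^2\sum_t\|M_t\|^2.\tag{14}$$

Define the finite quantities

$$R=\max_{j,k}|y_j^k|_2,\quad S=\max_k|E^k|_2,\quad D=\max_k|(Y^k)^\perp|_2,\quad D_0=\max_{p<N}|(X^{pm})^\perp|_2.$$

Also let $\hat\gamma_k=\sum_{k-\tau<t\le k}\gamma_t$ and $\Xi^k=\sum_{t<k}\gamma_tW^{k-t}(\partial F^t)^\perp$, with sums over $t\ge0$.

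**Lemma 6.** *Under (11),*

$$D=O(1+\kappa R),\qquad |E^k|_2\le2\kappa R+O(\beta+\hat\gamma_k),\qquad |(X^k)^\perp+\Xi^k|_2=O(\kappa R+\sqrt\beta).$$

**Proof.** Unrolling (13) and applying (14) gives

$$|(X^k)^\perp+\Xi^k|_2\le\beta\sum_{t<k}\varrho^{k-1-t}|E^t|_2+O(\sqrt\beta).\tag{15}$$

We have $|\partial F^t|_2\le G+\sigma$, and $\sum_{t\le k}\gamma_t\varrho^{k-t}=O(1)$ by (11). So $D=O(1+S)$. By (13),

$$|Y^t-Y^{t-1}|_2\le\gamma_t(G+\sigma)+\beta(2D+S+s).$$

Summing over the last $\tau$ iterations yields $|E^k|_2\le\kappa R+O(\hat\gamma_k)+O(\beta)(1+S)$. As $\beta$ is small, maximizing over $k$ gives $S=O(1+\kappa R)$. This proves the first two claims. For the third, insert the second into (15) and use $\sum_{t<k}\varrho^{k-1-t}\hat\gamma_t=O(1)$. □

**Lemma 7.** *If (11) holds and $LD_0\le3\epsilon+O(\kappa R)$, then $\mathrm{Err}\le3600\epsilon^2$ for small $\nu$.*

**Proof.** We charge all uses of a noise vector at the time it is sent. Define

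$$z^k=\bar x^k+\frac\beta n\sum_j(1-A^{[jj]})\sum_{t:\ k\le t<K',\ r_j(t)<k}\eta_j^{r_j(t)}.$$

Then $z^0=0$ and $|z^k-\bar x^k|_2\le\beta\tau s$. The channel noise in $z^{k+1}-z^k$ is $\frac\beta n\sum_jw_j^k\eta_j^k$. Its weights are deterministic and satisfy $0\le w_j^k\le\tau+1$ and $\sum_kw_j^k\le K'$. Summing over one period gives

$$z^{(p+1)m}=z^{pm}-\gamma\big(\nabla f(z^{pm})+q_p\big)+\zeta_p.$$

Here $\zeta_p$ is the sum of the sampling and channel noise of the period, and $|q_p|_2\le\theta$, where

$$\theta=LD_0+L\beta\tau s+\frac\beta\gamma\max_p\sum_{k=pm}^{(p+1)m-1}|E^k|_2.$$

The same bound holds for partial periods. The noise terms are martingale differences, so (11) and (12) give $V:=\sum_p|\zeta_p|_2^2\le\Delta/(12L)$.

The sum of $\hat\gamma_k$ over a period is at most $\tau\gamma$, and $m/\gamma=K'/\Gamma$. Lemma 6 and (12) therefore give

$$\theta\le3\epsilon+O(\kappa R)+\frac{R}{10\Gamma}+O\Big(\frac1\Gamma+\beta\Big)\le4\epsilon+\frac R{9\Gamma}.\tag{16}$$

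Smoothness and $\gamma L\le1/4$ imply

$$\mathbb Ef(z^{(p+1)m})\le\mathbb Ef(z^{pm})-\frac\gamma8|\nabla f(z^{pm})|_2^2+\frac{7\gamma}8\theta^2+\frac{3L}2|\zeta_p|_2^2.$$

Let $U^2=\frac1N\sum_p|\nabla f(z^{pm})|_2^2$. Summing over $p$ gives $U^2\le9\epsilon^2+7\theta^2$, so $U\le3\epsilon+3\theta$.

Summing the increments gives $|z^k|_2\le\Gamma(U+\theta)+\sqrt V$ for every $k$. Also $|y_j^k|_2\le|z^k|_2+\sqrt nD+O(1)$. Hence $R\le\Gamma(U+\theta)+O(1+\kappa R)$, and so $R/\Gamma\le4\epsilon+\frac92\theta$ for small $\nu$. Together with (16), this yields $\theta\le9\epsilon$ and $U\le30\epsilon$.

For $k$ in period $p$, smoothness gives

$$|\nabla f(\bar x^k)|_2\le\tfrac54|\nabla f(z^{pm})|_2+\tfrac14\theta+L|\zeta_p|_2+L\beta\tau s.$$

Since $L^2V/N\le\epsilon^2$ and $K'\le2K$, taking the root mean square over $k$ gives $\sqrt{\mathrm{Err}}\le60\epsilon$. □

**Proof of Theorem 2.** Tuning I has $m=1$ and $\gamma/\beta=\epsilon/(\chi\varsigma L)$, and it satisfies (11). To bound $\Xi^k$, split each stochastic gradient into three parts.

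1. The sampling noise contributes $O(\gamma/\sqrt\beta)=o(\epsilon)$.
2. The differences $\nabla f_i(x_i^t)-\nabla f_i(\bar x^t)$ contribute $O(\gamma/\beta)D_0=O(\epsilon)D_0$.
3. The remainder is $\gamma\sum_{t<k}W^{k-t}Z^t$, where $Z^t$ has rows $\nabla f_i(\bar x^t)-\nabla f(\bar x^t)$.

On $\mathbf 1^\perp$ we have $\sum_{t<k}W^{k-t}=(I-W)^{-1}(W-W^{k+1})$. Replacing every $Z^t$ by $Z^k$ in the third part therefore gives a term of norm at most $2\gamma\chi\varsigma/\beta=2\epsilon/L$. By (13) and (14),

$$|Z^t-Z^k|_2\le L|\bar x^t-\bar x^k|_2=O\big((k-t)(\gamma+\beta S)+\beta\sqrt{k-t}\big).$$

The replacement thus changes the third part by $O(\epsilon)(\epsilon+S+\sqrt\beta)$, where $S=O(\kappa R+\beta)$ by Lemma 6.

The last claim of Lemma 6 now gives $LD_0\le2\epsilon+o(\epsilon)+O(\epsilon)D_0+O(\kappa R)$. After absorbing the term $O(\epsilon)D_0$, Lemma 7 applies. □

**Proof of Corollary 1.** On the complete graph, $\ell\ge1/2$, and $A=\mathbf 1\mathbf 1^\top/n$ has $\chi=1$. On the ring, $a_i=\cos(2\pi i/n)$ shows that $\ell\ge n/(2\pi)$, because $|a|_1\ge\frac1n\sum_ia_i^2=\frac12$. The cyclic shift has $\chi=1/(2\sin(\pi/n))\le n/4$. The symmetric ring matrix with weights $1/3$, used in [1], has $\chi=3/(4\sin^2(\pi/n))\le3n^2/16$. Apply Theorems 1 and 2. □

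## 5. Optimal tuning with exact gradients

The proof of Theorem 1 used $\sigma>0$ only to rule out large gradient steps. With exact gradients, large steps become useful.

### 5.1. Algorithm

The workers take one large step and then average slowly until they nearly agree.

**Tuning II.** Use (3) and put $m=\lceil2\ln(1/\nu)/(\mu\beta)\rceil$. Set $\gamma_k=1/(4L)$ when $m$ divides $k$, and $\gamma_k=0$ otherwise.

### 5.2. Theoretical results

**Theorem 3.** *Let $\sigma=0$ and let $\nu$ be small. Then*

$$c_0\,L\Delta\,\nu\ln\frac1\nu\ \le\ \mathcal E\ \le\ \frac{C_0}\mu\,L\Delta\,\nu\ln\frac1\nu.$$

*The lower bound holds for one-dimensional instances with basic channels. Tuning II achieves the upper bound.*

For $\kappa=0$ and a fixed graph, the optimal rate is therefore $\Theta(\ln K/\sqrt K)$. For small fixed $\kappa>0$, the error floor is $\Theta(\kappa\ln(1/\kappa))$. The logarithm arises because noise forces the mixing matrices to be close to the identity, and such matrices can contract disagreement only exponentially in their total communication weight.

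### 5.3. Analysis of the lower bound and of Tuning II

We return to the setting of Section 4.3. Lemmas 1–5 and inequality (9) hold also for $\sigma=0$.

**Lemma 8.** *For small $\epsilon$, we have $B\ge\frac1{40}\ln(1/\epsilon)$.*

**Proof.** Let $\omega=\epsilon^{1/4}$. If the iterations in $\mathcal I$ with $\alpha_t\le\omega$ have mass at least $1$, Lemma 5 gives $B=\Omega(\epsilon^{-1/4})$, which suffices. Otherwise the iterations with $\alpha_t>\omega$, which we call *large*, have mass greater than $1$. So there are at least two of them.

Let $d_t$ be the sum of $|u^t|_1$ over the instances $\mathsf P_{a^{(j)}}$, $1\le j\le n$. By (4) and Lemma 4, $\sum_{t\in\mathcal I}\alpha_td_t=O(\epsilon)$. Every large iteration thus has $d_t=O(\epsilon^{3/4})\le\sqrt\epsilon$.

Let $t$ be the first large iteration. Let $t'>t$ be the first later index in $\mathcal I$ with $d_{t'}\le\sqrt\epsilon$, which exists because another large iteration follows. The iterations strictly between $t$ and $t'$ have mass $O(\sqrt\epsilon)$. Hence (10) gives

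$$\alpha_t\,|\Phi(t',t)a^{(j)}|_1=O(\sqrt\epsilon)\qquad(1\le j\le n).$$

Every $v\perp\mathbf 1$ equals $\sum_jv_ja^{(j)}$, so $\Phi(t',t)$ has norm $O(\epsilon^{1/4})$ on $\mathbf 1^\perp$. It preserves this subspace and fixes $\mathbf 1$. Therefore

$$|\det\Phi(t',t)|\le\big(O(\epsilon^{1/4})\big)^{n-1}.$$

By (8), $\beta_j^q\le1/4$ for $q\in\mathcal I$. Divide row $j$ of $W_q$ by $1-2\beta_j^q$. By Gershgorin's theorem, every eigenvalue of the resulting matrix has modulus at least $1$. Thus

$$|\det W_q|\ge\prod_j(1-2\beta_j^q)\ge e^{-4n\bar\beta^q},$$

and $|\det\Phi(t',t)|\ge e^{-4nB}$. Comparing the two bounds and using $n-1\ge n/2$ gives $B\ge\frac1{32}\ln(1/\epsilon)-O(1)$. □

**Proof of Theorem 3.** For the lower bound, fix a tuning and define $\epsilon$ as in Section 4.3. If $\epsilon\ge\nu^{1/4}$, the claim is immediate for small $\nu$. Otherwise $\epsilon$ is small, and Lemma 8 gives $B\ge\frac1{160}\ln(1/\nu)\ge1$. Now apply (9).

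For the upper bound, use the notation of Section 4.4. For small $\nu$, Tuning II satisfies

$$\frac{\mu}{120\,\nu\ln(1/\nu)}\le\frac Km\le\frac{\mu}{80\,\nu\ln(1/\nu)}.$$

So $\epsilon^2=4L\Delta/N$ lies between $160$ and $480$ times $L\Delta\nu\ln(1/\nu)/\mu$. Also $\varrho^m\le\nu$, and (11) follows. At every gradient step,

$$|\Xi^{pm}|_2\le\gamma G\sum_{j\ge1}\varrho^{jm}=O(\nu).$$

Lemma 6 gives $D_0=o(\epsilon)+O(\kappa R)$, and Lemma 7 completes the proof. □

## 6. Conclusion

Gain error, noise and outages limit NRDSGD through the single quantity $\nu$. For non-identical data and small $\nu$, the best tuning has worst-case error of order $\nu^{2/3}$ with stochastic gradients and $\nu\ln(1/\nu)$ with exact gradients.

The lower bounds concern the time-averaged error of this algorithm, with common learning rates and nonnegative doubly stochastic matrices chosen in advance. They do not cover tunings that adapt to the observed run, or algorithms with additional state. For general graphs, the upper and lower bounds can differ by a factor that depends only on the graph. Closing that gap, and determining the error before $\nu$ becomes small, remain open.
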